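# Convergence of Ordered Subsets EM without Exact Subset Balance

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Ordered subsets EM (OS-EM) is known to converge for exact projection data when its subsets are exactly balanced. We prove that approximate balance suffices, with no change to the algorithm. Let ε be the relative imbalance and κ a finite condition number of the system, and let each block of N steps use every subset. If the data are exact projections of a positive image and 32εκN ≤ 1, then OS-EM converges geometrically to a solution from every positive start. No rank condition is needed. For independent, uniformly chosen subsets the same holds almost surely with N = 1.**

**Examples show that, for both cyclic and random order, this tolerance is best possible in the worst case up to an absolute constant. For a system of full column rank, κ is at most 4/λ, where λ is the spectral gap governing EM at the solution. The theorem applies to exact SPECT data with arbitrary attenuation, under a Lipschitz projection model that determines the image, once each subset contains enough equally spaced views.**

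*Keywords*— **EM algorithm, emission tomography, ordered subsets, subset balance, unmatched backprojection.**

## I. Background

Hudson and Larkin [1] accelerated the EM reconstruction of Shepp and Vardi [2] by updating the image from one subset of the projections at a time. They proved convergence when the data are exact projections of a positive image and the subsets are *balanced*, meaning that each pixel has the same detection probability in every subset. Balance is a system of equalities, and attenuation generally destroys it.

Later work has either kept this hypothesis or changed the algorithm. Byrne [3], [4] allowed the detection probabilities to be products of a pixel factor and a subset factor, and observed that OS-EM can fail otherwise. His rescaled algorithm, RBI-EMML, converges on consistent data for any subsets because it shortens the steps. Other convergent variants use diminishing relaxation [5], [6] or stored subset statistics [7]. The extension of OS-EM to integral equations by Haltmeier, Leitão and Resmerita [8] again assumes exact balance. We know of no general global convergence theorem for OS-EM itself outside Byrne's condition.

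This paper supplies such a theorem and determines the order of the imbalance that can be tolerated. Section II defines the imbalance and the condition number, and states the result. Section III draws consequences for the choice of subsets and order. Section IV relates the result to unmatched backprojection. Section V gives the counterexamples that establish sharpness, and Section VI discusses limitations. The convergence proof is in the Appendix.

## II. Ordered Subsets EM with Imbalance

Let $A=(a_{tj})\ge0$ be the projection matrix, with detectors $t$ and pixels $j=1,\dots,J$, and with no zero column. The data $y>0$ are *exact* if the solution set $F=\{z\ge0:Az=y\}$ is nonempty. The detectors are partitioned into subsets $T_1,\dots,T_n$. Overlapping subsets are included by repeating rows.

Define the sensitivities $s_{ij}=\sum_{t\in T_i}a_{tj}$. For $t\in T_i$ put $b_{tj}=a_{tj}/s_{ij}$, with $b_{tj}=0$ if $s_{ij}=0$. Starting from $x^0>0$, step $k$ of OS-EM selects a subset $S_k=T_{i_k}$ and computes

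$$
\mu^k=Ax^k,\qquad x_j^{k+1}=x_j^kf_j^k,\qquad f_j^k=1+\sum_{t\in S_k}b_{tj}\Big(\frac{y_t}{\mu_t^k}-1\Big). \tag{1}
$$

This is the algorithm of [1]. We consider two ways of selecting subsets.

1. *Regular order:* each block of steps $qN,\dots,qN+N-1$ uses every subset. This includes cyclic order ($N=n$) and nearly cyclic control.
2. *Random order:* the $i_k$ are independent and uniform. Here we set $N=1$, and conclusions hold almost surely.

We say that the *imbalance* is at most $\varepsilon$, where $0\le\varepsilon\le1/8$, if

$$
|b_{tj}-a_{tj}|\le\varepsilon a_{tj}\quad\text{for all }t,j. \tag{2}
$$

Equivalently, $|1/s_{ij}-1|\le\varepsilon$ whenever $s_{ij}>0$.

The condition number measures how much of an image error can cancel in projection. For $x>0$ put

$$
\|u\|_{i,x}^2=\sum_{t\in T_i}\frac{u_t^2}{(\sqrt{y_t}+\sqrt{(Ax)_t})^2},\qquad d_i(x)=\|Ax-y\|_{i,x},\qquad d(x)^2=\frac1n\sum_i d_i(x)^2 .
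$$

Thus $d_i(x)^2=\sum_{t\in T_i}(\sqrt{y_t}-\sqrt{(Ax)_t})^2$ is a squared Hellinger distance.

A vector $p$ *conforms* to $e$ if $p_je_j>0$ whenever $p_j\ne0$. Call $e$ *reduced* if no nonzero null vector of $A$ conforms to it. When $A$ has full column rank, every vector is reduced. Writing $|e|$ for the componentwise absolute value, let $\kappa$ be the least number such that

$$
\big\|A|x-z|\big\|_{i,x}\le\kappa\,d(x)\quad\text{for all } i,\ x>0 \text{ and } z\in F \text{ with } x-z \text{ reduced}. \tag{3}
$$

It depends only on $A$, $y$ and the subsets. Lemma 2 shows that $1\le\kappa<\infty$ and bounds it by matrix norms.

Our main result, proved in Propositions 1 and 2, is the following. *Suppose the data are exact, the order is regular or random, and*

$$
32\,\varepsilon\kappa N\le1. \tag{4}
$$

*Then, from every positive start, $Ax^k\to y$ and the distance from $x^k$ to $F$ tends to zero. If $F$ contains a positive image, then $x^k$ converges geometrically to a positive solution.*

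Notes:

a. With $\varepsilon=0$, condition (4) is automatic, and we recover the theorem of [1].

b. The algorithm is unchanged if, for positive $\gamma_i$ and $c_j$ and $t\in T_i$, we replace $a_{tj},y_t,x_j$ by $\gamma_ia_{tj}/c_j,\ \gamma_iy_t,\ c_jx_j$. It suffices that (2) and (4) hold after some such rescaling. Byrne's condition then gives $\varepsilon=0$.

c. Suppose $A$ has full column rank and the solution $x^*$ is positive. Put $X=\operatorname{diag}(x^*)$, $Y=\operatorname{diag}(y)$, and let $\lambda$ be the least eigenvalue of
$$
H=\tfrac1nX^{1/2}A^TY^{-1}AX^{1/2}. \tag{5}
$$
Under balance, $1-\lambda$ is the local convergence rate of standard EM. Lemma 2 gives $\kappa\le4/\lambda$, so $\varepsilon N\le\lambda/128$ implies (4), whatever the numbers of pixels and detectors.

## III. Selecting Subsets and Order

In SPECT a subset usually consists of $m$ equally spaced views. Its sensitivities are then Riemann sums for angular averages, so the imbalance is $O(1/m)$ if the weights are Lipschitz in the angle. The attenuation need not be weak or uniform. If the model determines the image and that image is positive, $\lambda$ stays bounded below as views are added on a fixed pixel grid.

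Corollary 2.2 turns this into a guarantee for exact data. There is a constant $C$, depending on the model and the image, such that $C$ views per subset suffice in random order and $Cn$ views per subset suffice in cyclic order.

The difference between the two orders is real in the worst case. Example 2 below shows that a cyclic sequence of slowly turning subsets can tolerate $n$ times less imbalance, up to a constant, than (4) guarantees for random order. This supports the advice in [1] that successive subsets should carry different information.

## IV. Relationship with Unmatched Backprojection

Iteration (1) projects with $A$ and backprojects with $B=(b_{tj})$. Imbalance is therefore a form of projector mismatch. Zeng and Gullberg [9] and Dong et al. [10] studied mismatch through the eigenvalues of linear iterations. Lorenz, Rose and Schöpfer [11] proved linear convergence of the randomized Kaczmarz method under a small mismatch. Their result is the closest linear analogue of ours.

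Two further difficulties arise for OS-EM. First, the iteration is nonlinear, and Example 3 shows that it can have a false attractor while the true solution is locally stable. Second, the divergence from a fixed solution, which decreases in the proofs of [1], [3], [12], need no longer decrease. We use the divergence from the whole solution set instead. A separate argument then shows that the iterates cannot drift along that set indefinitely.

The proofs of Propositions 1 and 2 use only (2) and the fact that $B\ge0$ has column sums at most one on each subset. They therefore also cover EM and OS-EM with any unmatched backprojector satisfying these conditions and (4). After rescaling, RBI-EMML is the case $B=A$.

## V. Counterexamples

Examples 1 and 2 establish the following. *There are absolute constants $C$ and $\kappa_0$ such that, for every $n\ge2$ and $\bar\kappa\ge\kappa_0$, there are systems with $n$ subsets, a unique and positive solution, and $\kappa\le\bar\kappa$, for which:*

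1. *$\varepsilon\le C/\bar\kappa$, and in any order $x^k$ fails to converge to the solution from almost every start;*
2. *$\varepsilon\le C/(n\bar\kappa)$, and in cyclic order $x^k$ fails to converge to the solution from almost every start.*

Both examples have $x^*=(1,\dots,1)$ and $J\le3$, so that $\kappa\le7/\sqrt\lambda$ by Lemma 2.

*Example 1 (any order).* This quantifies Byrne's observation that single-detector subsets merely rescale the image [3], [4]. Take $n$ such subsets, with rows alternately $(1+\phi,1-\phi)$ and $(1-\phi,1+\phi)$. The ratio $x_1/x_2$ never changes, so OS-EM fails unless $x_1^0=x_2^0$.

Here $\varepsilon=\phi/(1-\phi)$. Each of the two rows occurs at least $n/3$ times, which gives $\lambda\ge2\phi^2/3$ and $\kappa\le9/\phi$. For $\bar\kappa\ge81$, take $\phi=9/\bar\kappa$. This proves the first assertion, and also the second for $n$ below any fixed bound.

*Example 2 (cyclic order).* Let $J=3$, $n\ge100$ and $0<n\phi\le1$. Define vectors $c(\theta)$ and $\nu(\theta)$ by
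$$
c_j(\theta)=\cos(\theta-2\pi j/3),\qquad \nu_j(\theta)=\sin(\theta-2\pi j/3).
$$
Put $\theta_i=\phi\min(i-1,n+1-i)$ for $1\le i\le n+1$, and $\phi_i=\theta_{i+1}-\theta_i\in\{0,\pm\phi\}$. Subset $i$ has the two rows
$$
a_{\pm,j}=\tfrac12\big(1\pm\nu_j(\theta_i)\big)s_{ij},\qquad s_{ij}=1+\tau_i\sin2(\theta_i-2\pi j/3),
$$
with $\tau_i$ chosen below.

Each step is unaffected by rescaling its input. It therefore defines an analytic map on the plane of vectors $\log x$ modulo constants.

Let $\langle\cdot\rangle$ denote the mean under the probabilities $s_{ij}/3$, and write $\nu=\nu(\theta_i)$. The data of the subset are $\frac32(1\pm\langle\nu\rangle)$, and the relative changes in its fitted values caused by a perturbation $e$ are $\langle e\rangle\pm\operatorname{Cov}(\nu,e)/(1\pm\langle\nu\rangle)$. Hence the derivative of step $i$ at $x^*$, modulo constants, is
$$
e\mapsto e-\nu\,\frac{\operatorname{Cov}(\nu,e)}{1-\langle\nu\rangle^2}.
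$$
Direct summation gives
$$
\langle\nu\rangle=-\frac{\tau_i}2\cos3\theta_i,\qquad\langle\nu^2\rangle=\frac12,\qquad \operatorname{Cov}(\nu,c(\theta_i))=\frac{\tau_i}4+\frac{\tau_i^2}8\sin6\theta_i .
$$
For $|\tau_i|\le1$ the derivative has determinant at least $1/2$. Also, the quotient $\operatorname{Cov}(\nu,c(\theta_i))/(1-\langle\nu\rangle^2)$ has the sign of $\tau_i$ and modulus at least $|\tau_i|/8$. By continuity we can choose $|\tau_i|\le8\tan\phi$ so that this quotient equals $\tan\phi_i$. Then (2) holds with $\varepsilon=10\phi$, and the derivative sends
$$
c(\theta_i)\mapsto c(\theta_i)-\nu(\theta_i)\tan\phi_i=c(\theta_{i+1})/\cos\phi_i .
$$
Since $\theta_{n+1}=\theta_1$, the map $\Psi$ of a full pass has the eigenvalue $\prod_i1/\cos\phi_i>1$ at $x^*$.

We now argue as in [13]. The centre-stable manifold theorem [14, Theorem III.7] applies to a local diffeomorphism at a fixed point. It says that the points whose forward orbits stay sufficiently near that point lie on a $C^1$ disc, whose dimension is the number of eigenvalues of modulus at most one. Here the disc is a null set. The Jacobian determinant of $\Psi$ is analytic and not identically zero, so preimages of null sets are null. Thus almost no start converges to $x^*$.

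It remains to bound $\kappa$. For $e=\alpha(1,1,1)+Rc(\psi)$, the two rows of $B$ in subset $i$ give
$$
(Be)_\pm=\tfrac32\big(\alpha\pm\tfrac R2\sin(\theta_i-\psi)\big).
$$
The $\theta_i$ run through a progression of at least $n/2$ terms with spacing $\phi$, inside an interval of length at most $1/2$. Hence the mean of $\sin^2(\theta_i-\psi)$ is at least a constant times $(n\phi)^2$, uniformly in $\psi$. Therefore $n^{-1/2}\|Be\|_2\ge c_0n\phi\|e\|_2$ for an absolute constant $c_0>0$.

Replacing $B$ by $A$ changes the left side by $O(\phi)\|e\|_2$, and every $y_t$ lies in $[1,2]$. So for $n$ above an absolute bound, $\kappa\le C_1/(n\phi)$ with $C_1$ absolute. For $\bar\kappa\ge C_1$, taking $\phi=C_1/(n\bar\kappa)$ completes the proof of the second assertion.

*Example 3 (a false attractor).* The preceding examples fail when $\varepsilon N$ is of order $\sqrt\lambda$. We now show that global convergence can already fail at order $\lambda$, so the power of $\lambda$ in Note c cannot be improved.

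Let $0<\phi\le1/48$ and $x^*=(1,1,\phi^2)$. Use cyclically the three subsets with rows
$$
T_1:\ (\phi,0,1-\phi),\ (1-\phi,1,0),\ (0,0,\phi);\qquad T_2:\ (1+6\phi,1,1);\qquad T_3:\ (1,1,0).
$$
Then (2) holds with $\varepsilon=6\phi$.

Put $Q=\sum_t(Ae)_t^2/y_t$. The third, first and fifth rows give in turn
$$
e_3^2/\phi^2\le Q/\phi,\qquad e_1^2\le6Q/\phi,\qquad e_2^2\le13Q/\phi .
$$
Hence $\lambda\ge\phi/60$ and $\varepsilon\le360\lambda$. Also $\lambda\le H_{33}\le\phi$, so $\lambda$ can be made arbitrarily small.

A pass depends only on $u=x_1/x_2$ and $v=x_3/x_2$. Put
$$
\rho_1=\frac{y_1}{\phi u+(1-\phi)v},\qquad \rho_2=\frac{2-\phi}{1+(1-\phi)u},\qquad y_1=\phi+\phi^2-\phi^3 .
$$
The pass sends $(u,v)$ to
$$
u'=u\Big(1-\phi+\phi\frac{\rho_1}{\rho_2}\Big),\qquad 
v'=\frac{1+u'}2\,\big((1-\phi)v\rho_1+\phi^3\big)\,\frac{2+\phi^2+6\phi}{2+\phi^2+6\phi u'\rho_2}.
$$
The half-line $u=0$, $v>0$ is mapped to the single point $(0,\bar v)$, where
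$$
\bar v=\tfrac12(\phi+\phi^2)\Big(1+\frac{6\phi}{2+\phi^2}\Big)\ge\tfrac12y_1(1+2\phi).
$$
At this fixed point,
$$
\frac{\rho_1}{\rho_2}\le\frac2{(1-\phi)(2-\phi)(1+2\phi)}<1 .
$$
The map is smooth there, with eigenvalues $0$ and $1-\phi+\phi\rho_1/\rho_2<1$. So for an open set of positive starts $x_1/x_2\to0$, although the unique solution has $x_1^*=x_2^*$.

For small $\phi$ the solution is nevertheless locally attracting. Near $x^*$, inequality (7) below gives (3) with the constant $2/\sqrt\lambda$, and $\varepsilon/\sqrt\lambda\to0$ as $\phi\to0$. The block estimate (11) then holds on small sublevel sets of the divergence from $x^*$.

## VI. Discussion

For exact data, subset balance can be weakened from an equality to the inequality (4). Within that tolerance, and given a positive solution, OS-EM reaches a solution geometrically from every positive start. Beyond a constant multiple of the tolerance, no guarantee based only on $\varepsilon$, $\kappa$ and $n$ is possible for cyclic or random order.

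The tolerance is a worst-case one, and $\kappa$ will be large on fine pixel grids. We do not claim that (4) holds for clinical protocols, and the results say nothing about noisy data. When there are several solutions and none is positive, we prove convergence to the solution set but not to a single image.

## References

[1] H.M. Hudson and R.S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data", *IEEE Trans. Med. Imaging*, vol. 13, pp. 601–609, 1994.

[2] L.A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography", *IEEE Trans. Med. Imaging*, vol. 1, pp. 113–122, 1982.

[3] C.L. Byrne, "Block-iterative methods for image reconstruction from projections", *IEEE Trans. Image Process.*, vol. 5, pp. 792–794, 1996.

[4] C.L. Byrne, "Accelerating the EMML algorithm and related iterative algorithms by rescaled block-iterative methods", *IEEE Trans. Image Process.*, vol. 7, pp. 100–109, 1998.

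[5] J. Browne and A.R. De Pierro, "A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography", *IEEE Trans. Med. Imaging*, vol. 15, pp. 687–699, 1996.

[6] S. Ahn and J.A. Fessler, "Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms", *IEEE Trans. Med. Imaging*, vol. 22, pp. 613–626, 2003.

[7] I.-T. Hsiao, A. Rangarajan, P. Khurd, and G. Gindi, "An accelerated convergent ordered subsets algorithm for emission tomography", *Phys. Med. Biol.*, vol. 49, pp. 2145–2156, 2004.

[8] M. Haltmeier, A. Leitão, and E. Resmerita, "On regularization methods of EM-Kaczmarz type", *Inverse Problems*, vol. 25, 075008, 2009.

[9] G.L. Zeng and G.T. Gullberg, "Unmatched projector/backprojector pairs in an iterative reconstruction algorithm", *IEEE Trans. Med. Imaging*, vol. 19, pp. 548–555, 2000.

[10] Y. Dong, P.C. Hansen, M.E. Hochstenbach, and N.A.B. Riis, "Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector", *SIAM J. Sci. Comput.*, vol. 41, pp. A1822–A1839, 2019.

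[11] D.A. Lorenz, S. Rose, and F. Schöpfer, "The randomized Kaczmarz method with mismatched adjoint", *BIT Numer. Math.*, vol. 58, pp. 1079–1098, 2018.

[12] Y. Vardi, L.A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography", *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–20, 1985.

[13] J.D. Lee, M. Simchowitz, M.I. Jordan, and B. Recht, "Gradient descent only converges to minimizers", *Proc. COLT*, pp. 1246–1257, 2016.

[14] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[15] R.T. Rockafellar, "The elementary vectors of a subspace of $R^N$", in *Combinatorial Mathematics and its Applications*, Univ. North Carolina Press, pp. 104–127, 1969.

[16] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations", *Linear Algebra Appl.*, vol. 139, pp. 165–170, 1990.

[17] D. Williams, *Probability with Martingales*, Cambridge Univ. Press, 1991.

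[18] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features", *Math. Program.*, vol. 116, pp. 5–16, 2009.

## Appendix

### Proof of Convergence of OS-EM with Approximate Balance and Exact Projections

**Assumptions**

(A1) $A\ge0$ has no zero column, $y>0$, and $F$ is nonempty. Hence $F$ is compact.

(A2) $B\ge0$ has column sums at most one on each subset, and (2) holds with $\varepsilon\le1/8$. Hence the column sums of $A$ on each subset are at most $\sigma=1/(1-\varepsilon)\le8/7$.

(A3) The order is regular or random, and $x^0>0$.

Each $f_j^k$ is a convex combination of $1$ and the ratios $y_t/\mu_t^k$, so every iterate is positive. With $0\log0=0$, put
$$
K(z,x)=\sum_j\Big(z_j\log\frac{z_j}{x_j}-z_j+x_j\Big),\qquad V(x)=\min_{z\in F}K(z,x),\qquad h(x,z)=\|\sqrt x-\sqrt z\|_2 .
$$
From $\log u\le u-1$ we have
$$
K(z,x)\le\sum_j(x_j-z_j)^2/x_j. \tag{6}
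$$

A *basis* $I$ is a maximal set of linearly independent columns of $A$. For each basis fix a matrix $G_I$ such that $G_IAe=e$ for all $e$ supported in $I$. The first lemma collects standard facts about conformal decomposition and basic solutions; compare [15], [16].

**Lemma 1 (Reduced vectors)** Assume (A1).

1. For every $e$ there is a reduced $g$ with $Ag=Ae$ and with each $g_j$ between $0$ and $e_j$.
2. If $e$ is reduced, then $e=GAe$ for some convex combination $G$ of the $G_I$. In particular $\|e\|_2\le C\|Ae\|_2$, with $C$ depending only on $A$.
3. If $z\in F$ attains $V(x)$, then $x-z$ is reduced.

*Proof:* For part 1, minimize $\|g\|_1$ subject to the two constraints. If a nonzero null vector conformed to the minimizer, subtracting a small multiple of it would lower the norm.

For part 2, consider the polyhedron of vectors $g$ that conform to $e$ and satisfy $Ag=Ae$. It has no recession direction, so it is the convex hull of its vertices. The columns supporting a vertex are independent, so that vertex equals $G_IAe$ for some $I$.

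For part 3, suppose a nonzero null vector $p$ conforms to $x-z$. For small $\tau>0$, the point $z+\tau p$ lies componentwise between $z$ and $x$. It belongs to $F$ and has smaller divergence, a contradiction. ■

**Lemma 2 (Condition number)** Assume (A1) and (A2).

1. Choose $w>0$ with $Aw\le y$, and put $W=\operatorname{diag}(w)$. Then $1\le\kappa\le4g_2+2\sqrt{g_1}$, where, in operator norms,
$$
g_2=\sqrt n\max_I\|W^{-1/2}G_IY^{1/2}\|_2,\qquad g_1=n\max_I\|G_I\|_1 .
$$
2. If $A$ has full column rank and $x^*>0$, then $\kappa\le4/\lambda$.
3. If in addition $x^*=(1,\dots,1)$ and $J\le3$, then $\kappa\le7/\sqrt\lambda$.

*Proof:* *Part 1.* The lower bound follows from $A|e|\ge|Ae|$. For the upper bound let $e=x-z$ be reduced, and write $\mu=Ax$, $r=Ae$ and $d=d(x)$. Split $r=r'+r''$, where $r'$ carries the detectors with $\mu_t\le4y_t$ and $r''$ the others.

Put $Q_t=(\sqrt{y_t}+\sqrt{\mu_t})^2$. On the first set $Q_t\le9y_t$, and on the second $r_t^2/Q_t\ge r_t/3$. Hence
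$$
\|Y^{-1/2}r'\|_2^2\le9nd^2,\qquad\|r''\|_1\le3nd^2 .
$$
By Lemma 1, $e=Gr'+Gr''$. Since also $(A|e|)_t\le\mu_t+y_t\le Q_t$,
$$
\frac{(A|e|)_t}{\sqrt{Q_t}}\le\frac{(A|Gr'|)_t}{\sqrt{y_t}}+(A|Gr''|)_t^{1/2}.
$$
The Cauchy–Schwarz inequality gives $(A|u|)_t^2\le y_t\sum_ja_{tj}u_j^2/w_j$ for any $u$. Taking Euclidean norms over $T_i$, we obtain $\|A|e|\|_{i,x}\le(3\sqrt\sigma\,g_2+\sqrt{3\sigma g_1})\,d$.

*Part 2.* Write $|x_j-x_j^*|=|\sqrt{x_j}-\sqrt{x_j^*}|(\sqrt{x_j}+\sqrt{x_j^*})$. The Cauchy–Schwarz and Minkowski inequalities give
$$
\big\|A|x-x^*|\big\|_{i,x}\le\sqrt\sigma\,h(x,x^*). \tag{7}
$$

We bound $h$ by truncation. Since $\lambda\le H_{jj}\le\sigma$, the level $\tau=2\sigma/\lambda-1$ is at least $1$. Put
$$
r_j=x_j/x_j^*-1,\qquad\bar r_j=\min(r_j,\tau),\qquad u=Y^{-1}AXr,\qquad\bar u=Y^{-1}AX\bar r .
$$
The rows of $Y^{-1}AX$ are probability vectors, so $u_t\ge-1$ and $-1\le\bar u_t\le\tau$. If $r_j>\tau$, then $\bar u_t\ge-1+(1+\tau)a_{tj}x_j^*/y_t$ for every $t$, whence
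$$
\frac1n\sum_ta_{tj}\bar u_t\ge-\sigma+(1+\tau)H_{jj}\ge\sigma .
$$
Writing $u\bar u-\bar u^2/2=\bar u^2/2+(u-\bar u)\bar u$, we get
$$
\frac1n\sum_ty_t\Big(u_t\bar u_t-\frac{\bar u_t^2}2\Big)\ge\frac\lambda2\sum_jx_j^*\bar r_j^2+\sigma\sum_jx_j^*(r_j-\bar r_j)\ge\frac\lambda2h(x,x^*)^2. \tag{8}
$$
The last step uses $(\sqrt{1+r_j}-1)^2\le\bar r_j^2+r_j-\bar r_j$.

On the other hand, $u_t\bar u_t-\bar u_t^2/2$ is at most $u_t^2/2$ when $u_t\le\tau$, and at most $\tau u_t$ otherwise. The function $u/(\sqrt{1+u}-1)^2$ decreases for $u>0$. So in both cases
$$
u_t\bar u_t-\bar u_t^2/2\le(1+\sqrt{1+\tau})^2(\sqrt{1+u_t}-1)^2\le3(1+\tau)(\sqrt{1+u_t}-1)^2 .
$$
The left side of (8) is therefore at most $6\sigma d^2/\lambda$. With (7), this gives $\kappa\le\sqrt{12}\,\sigma/\lambda\le4/\lambda$.

*Part 3.* Apply part 1 with $w=x^*$ and $G=(A^TY^{-1}A)^{-1}A^TY^{-1}$. Then $g_2=\lambda^{-1/2}$. The columns of $A^TY^{-1}$ are probability vectors, so $g_1\le\sqrt3/\lambda$. ■

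**Lemma 3 (One step)** Assume (A1) and (A2), and let $x'$ be obtained from $x>0$ using $T_i$. Then
$$
V(x)-V(x')\ge(1-3\varepsilon)\,d_i(x)^2-4\varepsilon\kappa\,d(x)\,d_i(x), \tag{9}
$$
and, for every $l$,
$$
|d_l(x')-d_l(x)|\le\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\;d_i(x). \tag{10}
$$

*Proof:* Let $z$ attain $V(x)$, and put $\rho_t=y_t/(Ax)_t$. As in [1], Jensen's inequality gives
$$
\begin{aligned}
V(x)-V(x')&\ge K(z,x)-K(z,x')\\
&=\sum_j\big[z_j\log f_j-x_j(f_j-1)\big]\\
&\ge\sum_{t\in T_i}\big[(Bz)_t\log\rho_t-(Bx)_t(\rho_t-1)\big].
\end{aligned}
$$
Fix $t$, and write $u=\sqrt{y_t}$ and $v=\sqrt{(Ax)_t}$. By (2), $(Bz)_t=(1+\alpha)u^2$ and $(Bx)_t=(1+\beta)v^2$ with $|\alpha|,|\beta|\le\varepsilon$. Since $\log\rho_t\ge2(u-v)/u$, the $t$-th term is at least
$$
(u-v)^2+(u-v)\big[2\alpha u-\beta(u+v)\big].
$$
Put $\eta_t=((B-A)(x-z))_t=\beta v^2-\alpha u^2$. Expansion verifies the identity
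$$
2\alpha u-\beta(u+v)=-\frac{4\eta_t}{u+v}-(u-v)\,\frac{2\alpha u+\beta(u+3v)}{u+v}.
$$
The last fraction has modulus at most $3\varepsilon$. Summing over $t$ and applying Cauchy–Schwarz,
$$
V(x)-V(x')\ge(1-3\varepsilon)d_i(x)^2-4\|\eta\|_{i,x}\,d_i(x).
$$
Now $|\eta|\le\varepsilon A|x-z|$, and $x-z$ is reduced by Lemma 1. So (3) gives (9).

Convexity of $\rho\mapsto(\sqrt\rho-1)^2$ gives
$$
h(x,x')^2\le\sum_{t\in T_i}(Bx)_t(\sqrt{\rho_t}-1)^2\le(1+\varepsilon)d_i(x)^2 .
$$
By Minkowski's inequality, $(\sqrt{(Ax)_t}-\sqrt{(Ax')_t})^2\le\sum_ja_{tj}(\sqrt{x_j}-\sqrt{x_j'})^2$. Hence $|d_l(x')-d_l(x)|\le\sqrt\sigma\,h(x,x')$, which proves (10). ■

From now on write
$$
\delta_k=d_{i_k}(x^k),\qquad V_q=V(x^{qN}),\qquad D_q=d(x^{qN}).
$$
For regular order let $L_q$ be the sum of $\delta_k$ over block $q$. For random order let $L_q=D_q$.

**Proposition 1:** Under (A1)–(A3) and (4),
$$
\sum_k\mathrm E\,d(x^k)^2\le7N^2V(x^0),
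$$
where the expectation is omitted for regular order. Consequently $\sum\delta_k^2<\infty$, $Ax^k\to y$, every accumulation point of the bounded sequence $x^k$ lies in $F$, and $V(x^k)\to0$.

*Proof:* Condition (4) implies $\varepsilon\le1/32$, so the square root in (10) is below $1.04$.

Consider regular order, and a step $k$ in block $q$. Subset $i$ is used at some step $l$ of that block, where $d_i(x^l)=\delta_l$. Applying (10) to the steps between $k$ and $l$ gives $d_i(x^k)\le2.04L_q$. Hence $d(x^k)\le2.04L_q$.

Sum (9) over the block and use $L_q^2\le N\sum\delta_k^2$. This gives
$$
V_q-V_{q+1}\ge(1-3\varepsilon-8.16\,\varepsilon\kappa N)\sum_{k\text{ in block }q}\delta_k^2\ \ge\ 0.65\,\frac{L_q^2}N\ \ge\ 0.3\,\frac{L_qD_q}N. \tag{11}
$$
In particular $d(x^k)^2\le7N(V_q-V_{q+1})$ throughout the block, and summation proves the bound.

For random order, let $\Delta_q=(1-3\varepsilon)\delta_q^2-4\varepsilon\kappa D_q\delta_q$, and let $\mathrm E_q$ denote expectation given $i_0,\dots,i_{q-1}$. Then $\mathrm E_q\delta_q^2=D_q^2$ and $\mathrm E_q\delta_q\le D_q$, so
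$$
V_q-V_{q+1}\ge\Delta_q,\qquad \mathrm E_q\Delta_q\ge\tfrac34D_q^2. \tag{12}
$$
Taking expectations and summing proves the bound.

In both cases $\delta_k^2\le n\,d(x^k)^2$ is summable and $Ax^k\to y$. Since $A$ has no zero column, $x^k$ is bounded. If a subsequence tends to $\bar x$, then $\bar x\in F$ and $V(x^k)\le K(\bar x,x^k)\to0$ along it. ■

**Proposition 2:** Under (A1)–(A3) and (4), suppose that $F$ contains some $x^*>0$. Then there are a positive $\tilde x\in F$ and constants $C,c>0$ such that $\|x^k-\tilde x\|_2\le Ce^{-ck}$ for all $k$. The limit and the constants may depend on the start and on the sequence of subsets.

*Proof:* If some iterate lies in $F$, the sequence is constant from then on. So we consider sequences with $V_q,D_q>0$ for all $q$. The letters $C,c$ denote positive constants that may change from line to line. Put
$$
\Lambda_q=\sum_{p<q}L_p,\qquad\Gamma_q=\sum_{p<q}\frac{L_pD_p}{V_p}.
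$$

*Step 1: cumulative estimates.* We claim that the increments of $\Gamma_q$ are bounded, and that
$$
\sum_{k<qN}\delta_k\le\Lambda_q+C,\qquad\log V_q\le C-0.3\,\Gamma_q/N. \tag{13}
$$
For regular order this follows from (11) and the inequality $\log(V_{q+1}/V_q)\le-(V_q-V_{q+1})/V_q$.

For random order, (12) and $V_{q+1}\ge0$ give $D_q^2/V_q\le4/3$. We use the following theorem [17, §§12.13–12.14]. Almost surely, a square-integrable martingale converges if the sum of its conditional variances is finite, and otherwise is of smaller order than that sum.

The martingale $\sum_{p<q}(\delta_p-\mathrm E_p\delta_p)$ has conditional variances at most $D_p^2$. It therefore converges, which gives the first inequality. Next consider $\sum_{p<q}(\Delta_p-\mathrm E_p\Delta_p)/V_p$, with terms set to zero if $V_p=0$. Its increments are at most a fixed multiple of $D_p^2/V_p$ in modulus, so its conditional variances sum to $O(\Gamma_q)$. It is thus $o(\Gamma_q)+O(1)$, and (12) gives the second inequality. The rest of the proof is pathwise.

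Since $\mu^k\to y>0$, Taylor expansion of (1) gives
$$
\log f_j^k=\sum_{t\in S_k}b_{tj}\,\frac{2(\sqrt{y_t}-\sqrt{\mu_t^k})}{\sqrt{y_t}}+O(\delta_k^2). \tag{14}
$$
In particular $|\log f_j^k|\le C\delta_k$. Writing $m_q=\min_jx_j^{qN}$, we obtain from (13), (6) and Lemma 1 that
$$
m_q\ge ce^{-C\Lambda_q},\qquad V_q\le CD_q^2/m_q. \tag{15}
$$

We next prove that $\Lambda_q$ is bounded. Suppose instead that $\Lambda_q\to\infty$, and let $R=\limsup V_q/D_q$.

*Step 2: $R=0$ is impossible.* This step is a finite-length argument of Łojasiewicz type; compare [18]. If $R=0$, then $\Lambda_q=o(\Gamma_q)$. By (13) and (15),
$$
V_q/D_q\le C(V_q/m_q)^{1/2}\le Ce^{-c\Gamma_q}.
$$
Hence $L_q\le C(\Gamma_{q+1}-\Gamma_q)e^{-c\Gamma_q}$. This is summable because the increments of $\Gamma_q$ are bounded, a contradiction.

*Step 3: if $R>0$, we construct a null vector.* Choose a subsequence along which $V_q/D_q\to R$ and $x=x^{qN}\to\bar x\in F$. Let $Z_0=\{j:\bar x_j=0\}$.

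Lemma 1, applied to $x-\bar x$, gives a reduced vector $g$ such that
$$
x-g\in F,\qquad\|g\|_2\le CD_q,\qquad0\le g_j\le x_j\quad(j\in Z_0).
$$
Refine the subsequence so that $g/D_q\to\hat g$ and each $x_j/D_q$ has a limit in $[0,\infty]$. Let $Z\subseteq Z_0$ be the set of pixels for which this limit is finite.

By (6), $V_q/D_q\le\sum_jg_j^2/(x_jD_q)$. The terms with $j\notin Z$ tend to zero, and those with $j\in Z$ are at most $g_j/D_q$. Therefore
$$
R\le\sum_{j\in Z}\hat g_j<\infty .
$$

Write $\|u\|_i^2=\sum_{t\in T_i}u_t^2/(4y_t)$, which is the limit of $\|u\|_{i,x}^2$. Passing to the limit in the definition of $D_q$ and in (3) gives
$$
\frac1n\sum_i\|A\hat g\|_i^2=1,\qquad\big\|A|\hat g|\big\|_i\le\kappa .
$$

For large $M$, the vector $M(x^*-\bar x)-\hat g$ is positive on $Z_0$. Lemma 1 then provides a reduced $g'$ with $Ag'=-A\hat g$ and $g'\ge0$ on $Z_0$. Apply (3) to the pair $x^*+\tau g'$, $x^*$ and let $\tau\downarrow0$. This gives $\|A|g'|\|_i\le\kappa$.

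The vector $p=\hat g+g'$ consequently satisfies
$$
Ap=0,\qquad p\ge0\text{ on }Z_0,\qquad\sum_{j\in Z}p_j\ge R,\qquad\|Bp\|_i=\|(B-A)p\|_i\le2\varepsilon\kappa. \tag{16}
$$

*Step 4: $R>0$ is impossible.* We estimate $\sum_jp_j\log x_j^{qN}$ from both sides. By (14), (16) and Cauchy–Schwarz,
$$
\sum_jp_j\log f_j^k\ge-8\varepsilon\kappa\delta_k-C\delta_k^2 .
$$
Sum over $k$, and use (4), (13) and $\sum\delta_k^2<\infty$. For all $q$,
$$
\sum_jp_j\log x_j^{qN}\ge-0.25\,\Lambda_q/N-C. \tag{17}
$$

Now restrict to the subsequence of Step 3. For $j\notin Z_0$, $\log x_j$ is bounded. For $j\in Z_0\setminus Z$, $p_j\log x_j$ is bounded above. For $j\in Z$ we have $x_j\le CD_q\le CV_q$, because $R>0$. Since $V_q<1$ eventually, (16) and (13) give
$$
\sum_jp_j\log x_j^{qN}\le R\log V_q+C\le C-0.3\,R\,\Gamma_q/N .
$$
The definition of $R$ and the assumption $\Lambda_q\to\infty$ imply $R\Gamma_q\ge(1-o(1))\Lambda_q$. This contradicts (17).

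*Step 5: the rate.* We have shown that $\Lambda_q$ is bounded, so $\sum\delta_k<\infty$. By (14), $\log x^k$ converges. Hence $x^k$ tends to a positive limit $\tilde x$, which lies in $F$ by Proposition 1.

Now (15) gives $V_q\le CD_q^2$, while $L_q\ge D_q/2.04$. The increments of $\Gamma_q$ are thus bounded below, and (13) gives $V_q\le Ce^{-cq}$. By (11) or (12), $\delta_k^2\le CV_q$ on block $q$. Therefore
$$
\|\log x^k-\log\tilde x\|_2\le C\sum_{l\ge k}\delta_l
$$
decreases geometrically. ■

**Corollary 2.1:** Assume (A1)–(A3), with $A$ of full column rank and a positive solution $x^*$. If $\varepsilon N\le\lambda/128$, then $x^k$ converges geometrically to $x^*$.

*Proof:* Lemma 2 gives (4). ■

**Corollary 2.2:** Let the weights $a_{tj}(\theta)\ge0$ of a camera with finitely many bins and pixels be Lipschitz and $2\pi$-periodic in the view angle $\theta$. Suppose that no nonzero vector has zero projection at every angle. Take exact projections of an image $x^*>0$ at $nm$ equally spaced angles, discard zero rows, and form $n$ interleaved subsets of $m$ views each. There is a constant $C$, depending only on the weights and $x^*$, such that whenever $m\ge CN$, OS-EM in regular or random order converges geometrically to $x^*$ from every positive start.

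*Proof:* Let $c_j>0$ be the angular mean of $\sum_ta_{tj}(\theta)$. Rescale as in Note b, with these $c_j$ and $\gamma_i=1/m$. Riemann sums of Lipschitz functions give $s_{ij}=1+O(1/m)$ uniformly in $i$ and $n$. Thus $\varepsilon=O(1/m)$.

The matrix (5) becomes the average, over the $nm$ angles, of
$$
H_{jl}(\theta)=\sqrt{\frac{x_j^*x_l^*}{c_jc_l}}\ \sum_t\frac{a_{tj}(\theta)a_{tl}(\theta)}{y_t(\theta)},
$$
where terms with $y_t(\theta)=0$ are omitted. These functions are continuous, since $a_{tj}(\theta)\le y_t(\theta)/x_j^*$. The angular mean of $H(\theta)$ is positive definite by hypothesis. Hence, for all sufficiently large $nm$, the system has full column rank and $\lambda$ is bounded below. Corollary 2.1 now applies. ■
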